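# Certified Global Solutions for a Class of Nonconvex MPECs in Function Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal control of the obstacle problem with a tracking objective and no control constraints is studied on a bounded planar open set $\Omega$. The target is assumed to lie above the uncontrolled state, and the control cost $\alpha$ to exceed an explicit threshold; for the Laplacian, $\alpha\ge0.12|\Omega|^2$ suffices. Such problems can have arbitrarily many local minimizers. Nevertheless, a feedback substitution reduces them to submodular minimization. This yields a function space algorithm that computes a globally optimal control up to a relative objective error $\varepsilon$, together with a lower bound certifying it, from $O(\varepsilon^{-4})$ state and adjoint solves. The constant is universal, and nothing is assumed about the active sets. In up to three dimensions and for every $\alpha>0$, the same algorithm solves the nonsmooth steepest descent subproblem at any control whose state lies below the target.

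**Key words.** elliptic MPEC, obstacle problem, global optimization, submodularity, dual bounds, Cranston–McConnell inequality

**AMS subject classifications.** 49J40, 49M41, 90C26, 90C33, 35B50

## 1 Introduction

Algorithms for mathematical programs with equilibrium constraints (MPECs) in function space are usually compared by the type of stationarity that their limits satisfy. We ask instead whether the minimum itself can be computed, and its optimality verified, with polynomial effort.

Consider the standard model. Let $\Omega\subset\mathbb R^2$ be open and bounded, $\omega\subset\Omega$ measurable, $\alpha>0$ and $y_d,f\in L^2(\Omega)$. With controls extended by zero outside $\omega$, the problem reads

$$
\begin{aligned}
&\min\ \mathcal J(u):=\tfrac12\|y-y_d\|_{L^2}^2+\tfrac\alpha2\|u\|_{L^2}^2\ \text{ over } u\in L^2(\omega),\\
&\text{s.t. } y=S(u):=\operatorname{argmin}\Big\{\textstyle\int_\Omega\tfrac12|\nabla z|^2-(u+f)z\,dx\ \Big|\ z\in H_0^1(\Omega),\ z\ge0\Big\}.
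\end{aligned}\tag{1}
$$

Hintermüller and Surowiec [15] treat (1) by a bundle-free descent method, which guarantees a form of C-stationarity. They regard the exact steepest descent subproblem as intractable at nonsmooth points. They also observe that known convergence rates for penalty methods presuppose global solutions of the penalized problems, which solvers do not in general deliver. Later methods, such as the trust-region scheme of [5] and the finite-dimensional method for B-stationary points of [20], also aim at stationarity.

Concerning global solutions, we know of the following results:

- If $y_d\le0$, then $\mathcal J$ is convex. This case goes back to Mignot [18].
- If $f\ge0$ and $\omega=\Omega$, then (1) reduces to a convex state-constrained problem, as shown by Christof and Wachsmuth [6].
- A computed stationary point is globally optimal if its multipliers satisfy certain inequalities [1, 6]. These tests give no way to proceed when they fail.

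For other nonconvex control problems, lower bounds for use in branch-and-bound have been obtained from McCormick relaxations [21].

We prove that (1) can be solved globally whenever

$$
y_d\ge S(0)\quad\text{and}\quad\alpha\ge0.12\,|\Omega|^2. \tag{2}
$$

If the load presses the membrane onto the obstacle, that is, $f\le0$, the first condition only says that $y_d\ge0$. For each $m\in\mathbb N$, our algorithm performs $m^3(m+1)$ state and adjoint solves. It returns a control $\hat u$ and a number $\underline{\mathcal J}$ with

$$
\underline{\mathcal J}\le\min\mathcal J\le\mathcal J(\hat u)\le\underline{\mathcal J}+\tfrac4m\min\mathcal J .
$$

All other work is pointwise in $x$. No smoothing, branching or strict complementarity is needed. For piecewise constant data on a square, we also obtain a running time polynomial in the inverse accuracy and the size and magnitude of the data. Unlike the two convex classes above, (2) contains problems with strict local minimizers that are not global. To our knowledge, no such guarantee was available for (1) in this situation.

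The proof rests on the substitution $w=u+\alpha^{-1/2}(S(u)-S(0))$ on $\omega$. In the variable $w\ge0$, the adjoint state is an order preserving function of the control, across all changes of the active set. The reason is a bound $G^2\le TG$ for the Green operator of the inactive set, with $T$ depending only on the area of $\Omega$. For the Laplacian, this is the lifetime inequality of Cranston and McConnell [8]. We prove an explicit version for general operators.

Several other ingredients have predecessors. Bounds on iterated Green operators give positivity for noncooperative elliptic systems on fixed domains [9, 19]. The pointwise convexity of $S$ is exploited in [7, 18], and the generalized derivative that we use appears in [22]. Submodularity of a semilinear control-to-state map is used in [4] for combinatorial control problems. In finite dimensions, submodular minimization on lattices and boxes is treated in [2, 3, 24]. Our algorithm combines Edmonds' greedy construction [11] with a deterministic form of the perturbed leader method [16]; compare also [14].

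Section 2 presents the algorithm for an abstract problem. In Section 3, we verify its hypotheses for the MPEC and then treat the steepest descent subproblem of [15]. Section 4 gives an example, and the appendix proves the Green operator bound.

## 2 An Order-Theoretic Framework and a Global Algorithm

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, $\wedge$ and $\vee$ for the pointwise minimum and maximum, and $v^\pm:=(\pm v)\vee0$. Let $\omega$ have finite measure, let $\alpha,M>0$, and put

$$
W:=\{w\in L^2(\omega)\mid0\le w\le M\},\qquad L:=\alpha M,\qquad R:=\alpha M^2|\omega|.
$$

Given $\Phi:W\to\mathbb R$ with $\Phi(0)=0$, consider

$$
\min\ F(w):=\tfrac\alpha2\|w\|^2-\Phi(w)\ \text{ over } w\in W. \tag{3}
$$

Throughout this section, we assume that there is a map $P:W\to L^\infty(\omega)$ such that, for all $v\le w$ in $W$,

$$
0\le P(v)\le P(w)\le L, \tag{4a}
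$$

$$
(P(v),w-v)\le\Phi(w)-\Phi(v)\le(P(w),w-v). \tag{4b}
$$

The map $P$ plays the role of a gradient, but it may be discontinuous.

**Lemma 2.1 (Submodularity).** *If $v\le w$, $h\ge0$ and $v,w+h\in W$, then*

$$
\Phi(v+h)-\Phi(v)\le\Phi(w+h)-\Phi(w). \tag{5}
$$

*Consequently, $F(v\vee w)+F(v\wedge w)\le F(v)+F(w)$ for all $v,w\in W$.*

*Proof.* The function $t\mapsto(P(v+th),h)$ is nondecreasing on $[0,1]$. By (4b), $\Phi(v+h)-\Phi(v)$ lies between its lower and upper Riemann sums, and thus equals its integral. Now (4a) gives (5). For the last claim, apply (5) to $v\wedge w\le w$ with $h=(v-w)^+$, and use $\|v\vee w\|^2+\|v\wedge w\|^2=\|v\|^2+\|w\|^2$. □

For a bounded Carathéodory function $\ell:\omega\times[0,M]\to\mathbb R$, define

$$
\ell[w]:=\int_\omega\ell(x,w(x))\,dx,\qquad\underline\ell:=\int_\omega\min_{0\le t\le M}\ell(x,t)\,dx.
$$

We call $\ell$ a *minorant* if $\ell[w]\le F(w)$ for all $w\in W$. In that case $\underline\ell\le\inf_WF$. Convex combinations of minorants are minorants.

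**Lemma 2.2 (Minorants from Chains).** *Let $0=v_0\le v_1\le\dots\le v_r=M$ be elements of $W$ with $v_j-v_{j-1}\le M/m$. Then*

$$
\ell(x,t):=\frac\alpha2t^2-\sum_{j=1}^rP(v_j)(x)\,\big(t\wedge v_j(x)-t\wedge v_{j-1}(x)\big) \tag{6}
$$

*is a minorant. It is $L$-Lipschitz in $t$, and $\ell[v_i]\ge F(v_i)-R/m$ for every $i$.*

*Proof.* For $v_{j-1}(x)<t<v_j(x)$, we have $\partial_t\ell=\alpha t-P(v_j)(x)\in[-L,L]$. For $w\in W$, (4b) and then (4a) give

$$
\Phi(w\wedge v_j)-\Phi(w\wedge v_{j-1})\le(P(v_j),\,w\wedge v_j-w\wedge v_{j-1}).
$$

Summing over $j$ shows that $\ell[w]\le F(w)$. Finally, the left inequality in (4b) yields

$$
F(v_i)-\ell[v_i]\le\sum_{j\le i}\big(P(v_j)-P(v_{j-1}),v_j-v_{j-1}\big)\le\frac Mm\int_\omega P(v_i)-P(v_0)\,dx\le\frac Rm.\qquad\square
$$

The algorithm uses the minorants found so far to choose the next chain.

**Algorithm 1** Chain Method

**Input:** $m\in\mathbb N$; $\Lambda_0:=0$.

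1. **for** $k=0,\dots,m^2-1$ **do**
2. &emsp;For $i=1,\dots,m$, let $w_k^i(x)$ be the smallest minimizer of $t\mapsto\Lambda_k(x,t)-iLt$ on $[0,M]$.
3. &emsp;Divide each segment of the polygonal path $0,w_k^1,\dots,w_k^m,M$ into $m$ equal parts to obtain a chain $(v_j)$.
4. &emsp;Evaluate $F$ and $P$ at $v_j$ for $j\ge1$. Define $\ell_k$ by (6) and set $\Lambda_{k+1}:=\Lambda_k+\ell_k$.
5. **end for**
6. Return the point $\hat w$ of least objective value among all $w_k^i$, and $\ell:=\Lambda_{m^2}/m^2$.

The function $\Lambda_k(x,\cdot)$ is piecewise quadratic with at most $m^3(m+1)$ breakpoints, so line 2 is explicit. Its result is measurable, since $w_k^i(x)\le s$ holds exactly when the minima over $[0,s]$ and $[0,M]$ agree.

**Theorem 2.3 (Global Convergence of the Chain Method).** *Under (4), Algorithm 1 is well defined and evaluates $F$ and $P$ at $m^3(m+1)$ points. Its output satisfies*

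$$
\underline\ell\le\inf_WF\le F(\hat w)\le\underline\ell+\frac{4R}m. \tag{7}
$$

*Proof.* Let $g_1,g_2$ be continuous on $[0,M]$ with smallest minimizers $t_1,t_2$. If $g_1-g_2$ is nondecreasing, then $t_1\le t_2$. Indeed, $t_2<t_1$ would give $g_1(t_2)-g_1(t_1)\le g_2(t_2)-g_2(t_1)\le0$, contradicting the choice of $t_1$.

Define $w_k^i$ as in line 2 for all $0\le i\le m+1$ and $0\le k\le m^2$. By this observation, $w_k^i$ is nondecreasing in $i$. Hence line 3 produces a chain to which Lemma 2.2 applies, and $\ell$ is a minorant. Since $Lt\pm\ell_k(x,t)$ is nondecreasing in $t$, the same observation gives

$$
w_k^{i-1}\le w_{k+1}^i\le w_k^{i+1}\qquad(1\le i\le m).
$$

It follows that

$$
\sum_{i=1}^m|w_{k+1}^i-w_k^i|\le\sum_{i=1}^m(w_k^{i+1}-w_k^{i-1})\le2M.
$$

Put $\nu_k^i:=\int_\omega\min_t(\Lambda_k(x,t)-iLt)\,dx$. Evaluating at $w_{k+1}^i$ shows that $\nu_{k+1}^i\ge\nu_k^i+\ell_k[w_{k+1}^i]$. Lemma 2.2 therefore yields

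$$
\sum_{i=1}^m(\nu_{k+1}^i-\nu_k^i)\ge\sum_{i=1}^m\ell_k[w_k^i]-2R\ge mF(\hat w)-3R.
$$

Sum over $k$, and use $\nu_0^i\ge-mR$ and $\nu_{m^2}^i\le m^2\underline\ell$. This gives $m^3\underline\ell+m^2R\ge m^3F(\hat w)-3m^2R$, which is the last inequality in (7). □

In particular, $\inf_WF$ is the supremum of $\underline\ell$ over convex combinations of the minorants (6). There is no duality gap.

## 3 Global Optimal Control of a Unilateral Obstacle Problem

We describe the model in Subsection 3.1 and establish (4) in Subsection 3.2. The main theorem and its consequences follow in Subsection 3.3. Subsection 3.4 concerns steepest descent directions.

### 3.1 The Model and Its Order Properties

Let $\Omega\subset\mathbb R^n$ be any bounded open set, and let $\omega\subset\Omega$ be measurable with characteristic function $\chi$. Let

$$
a(v,z):=\int_\Omega\mathsf A\nabla v\cdot\nabla z+cvz\,dx, \tag{8}
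$$

where $\mathsf A$ is a bounded measurable symmetric matrix field with $\mathsf A\ge\xi I$, $\xi>0$, and $0\le c\in L^\infty(\Omega)$.

A closed subspace $V\subset H_0^1(\Omega)$ is called an *ideal* if $z\in V$, $v\in H_0^1(\Omega)$ and $|v|\le|z|$ imply $v\in V$. The closure of any subspace with this property is an ideal: if $z_k\to z$, then $(v\wedge|z_k|)\vee(-|z_k|)\to v$. The Green operator $G(V):L^2(\Omega)\to V$ is defined by

$$
a(G(V)g,v)=(g,v)\qquad\forall v\in V.
$$

It is self-adjoint on $L^2(\Omega)$.

**Lemma 3.1 (Comparison).** *Let $U\subset V$ be ideals and $g\in L^2(\Omega)$.*

1. *If $g\ge0$, then $G(V)g\ge0$.*
2. *If $G(V)g\ge0$, then $G(U)g\le G(V)g$.*

*Proof.* For 1., test with $(G(V)g)^-$. For 2., the function $z:=(G(U)g-G(V)g)^+$ is bounded by $|G(U)g|$ and so belongs to $U$. Thus $a(z,z)=a(G(U)g-G(V)g,z)=0$. □

It will be important that $g$ may change sign in statement 2.

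We call a nonempty closed convex subset $K$ of an ideal $V$ *unilateral* if

$$
y\wedge z\in K\quad\text{and}\quad y+v\in K\qquad\text{for all } y,z\in K \text{ and } 0\le v\in V.
$$

This covers every nonempty set $\{y\in H_0^1(\Omega)\mid y\ge\psi\}$, as well as thin obstacles. For $g\in H^{-1}(\Omega)$, the variational inequality

$$
y\in K,\qquad a(y,z-y)\ge\langle g,z-y\rangle\quad\forall z\in K \tag{9}
$$

has a unique solution, which depends Lipschitz continuously on $g$.

Fix a unilateral set $K$, $f\in H^{-1}(\Omega)$ and $y_d\in L^2(\Omega)$. Let $S(u)$ solve (9) with $g=f+u$. Our MPEC is

$$
\min\ \mathcal J(u):=\tfrac12\|S(u)-y_d\|^2+\tfrac\alpha2\|u\|^2\ \text{ over } u\in L^2(\omega), \tag{10}
$$

with optimal value $\mathcal J^*$. The map $S$ takes weakly convergent sequences to strongly convergent ones. Hence every minimizing sequence has a subsequence that converges weakly to a solution. The norms then converge as well, so the convergence is strong. In particular, the solution set is nonempty and compact.

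For $y\in K$, define

$$
V_y:=\operatorname{cl}\{v\in V\mid y-t|v|\in K\text{ for some }t>0\},\qquad G_y:=G(V_y).
$$

Since $K$ is convex and stable under adding nonnegative elements of $V$, the space $V_y$ is an ideal, and $y\le y'$ implies $V_y\subset V_{y'}$. If $K=\{y\ge0\}$ and $y$ is continuous, then $V_y=H_0^1(\{y>0\})$. In that case, applying $G_y$ means solving a Dirichlet problem on the inactive set.

**Lemma 3.2 (Linearization).** *Let $g\in H^{-1}(\Omega)$ and $h\in L^2(\Omega)$, and let $y_t$ solve (9) with right-hand side $g+th$. Then*

$$
G_{y_0}h\le y_1-y_0\le G_{y_1}h,
$$

*and $\frac d{dt}y_t=G_{y_t}h$ in $L^2(\Omega)$ for almost every $t$.*

*Proof.* If $y_0-t|v|\in K$ and $v\in V$, then $y_0\pm tv\in K$. Hence $a(y_0,v)=\langle g,v\rangle$ for all $v\in V_{y_0}$. Since $y_0\wedge y_1\in K$, we have $(y_0-y_1)^+\in V_{y_0}$. The function

$$
z:=(y_0+G_{y_0}h-y_1)^+\le(y_0-y_1)^++|G_{y_0}h|
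$$

therefore lies in $V_{y_0}$. Testing the inequality for $y_1$ with $y_1+z$ gives

$$
a(y_1,z)\ge\langle g+h,z\rangle=a(y_0+G_{y_0}h,z).
$$

Thus $a(z,z)\le0$, which proves the lower bound. Exchanging $y_0$ and $y_1$ gives the upper bound.

The Lipschitz map $t\mapsto y_t\in L^2(\Omega)$ is differentiable almost everywhere. The lower bound gives $y_{t+s}-y_t\ge sG_{y_t}h$ for both signs of $s$, and this identifies the derivative. □

### 3.2 Obtaining an Order Preserving Adjoint Map

In this subsection and the next, $n=2$. Let $j_0=2.4048\ldots$ be the first positive zero of the Bessel function $J_0$, and set

$$
T:=\frac{|\Omega|}{\xi j_0^2}.
$$

**Proposition 3.3 (Uniform Green Operator Bounds).** *Let $G$ be the Green operator of a form (8) on any ideal. For $0\le h\in L^2(\Omega)$,*

$$
G^2h\le T\,Gh, \tag{11}
$$

$$
(Gh,h)\le\frac T\pi\|h\|^2,\qquad G1\le\frac T2,\qquad Gh\le\frac{\sqrt{2|\Omega|}}{4\pi\xi}\|h\|. \tag{12}
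$$

*Proof.* Inequality (11) is proved in Appendix A. The Faber–Krahn inequality gives

$$
\|v\|^2\le\frac T\pi\,a(v,v)\qquad\forall v\in H_0^1(\Omega), \tag{13}
$$

and hence the first bound in (12). By Lemma 3.1, it suffices to prove the other two on the ideal $H_0^1(\Omega)$. There, Talenti's comparison theorem [23] gives

$$
\|Gh\|_{L^\infty}\le\frac1{4\pi\xi}\int_0^{|\Omega|}h^*(s)\log\frac{|\Omega|}s\,ds,
$$

where $h^*$ is the decreasing rearrangement of $h$. For $h=1$, the right side is $|\Omega|/(4\pi\xi)\le T/2$. The last bound follows by the Cauchy–Schwarz inequality. □

Write $\bar y:=S(0)$. Our two assumptions are

$$
q:=y_d-\bar y\ge0,\qquad\sigma:=\sqrt\alpha\ge2T. \tag{H}
$$

Since $4/j_0^4<0.12$, the second one holds if $\alpha\ge0.12|\Omega|^2/\xi^2$. We may assume $q\ne0$, as otherwise $u=0$ is the unique solution.

The form $\tilde a(v,z):=a(v,z)+\sigma^{-1}(\chi v,z)$ is again of type (8), with the same $\xi$. For $w\in L^2(\omega)$, let $y(w)$ solve (9) with $\tilde a$ in place of $a$ and with $g=f+\sigma^{-1}\chi\bar y+w$. Set

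$$
e(w):=y(w)-\bar y,\qquad u(w):=w-\sigma^{-1}\chi e(w).
$$

Then $y(w)=S(u(w))$. Conversely, a control $u$ is obtained from $w=u+\sigma^{-1}\chi(S(u)-\bar y)$. Thus $w\mapsto u(w)$ is a homeomorphism of $L^2(\omega)$, and $e(0)=0$. With $\rho:=1+\chi$, expanding the squares gives

$$
\mathcal J(u(w))=\mathcal J(0)+F(w),
$$

where $F$ is as in (3) and

$$
\Phi(w):=(\sigma w+q,e(w))-\tfrac12(\rho e(w),e(w)). \tag{14}
$$

Let $\Gamma_w$ be the Green operator of $\tilde a$ on $V_{y(w)}$, and define

$$
r(w):=\sigma w+q-\rho e(w),\qquad p(w):=\Gamma_wr(w),\qquad P(w):=\chi\,(\sigma e(w)+p(w)). \tag{15}
$$

One evaluation of $F$ and $P$ thus requires one variational inequality and one linear adjoint equation. Lemma 3.2, the chain rule and the symmetry of $\Gamma_w$ give, for all $v,w,h\in L^2(\omega)$,

$$
\Gamma_v(w-v)\le e(w)-e(v)\le\Gamma_w(w-v), \tag{16}
$$

$$
\Phi(w+h)-\Phi(w)=\int_0^1(P(w+th),h)\,dt. \tag{17}
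$$

**Theorem 3.4 (Order Preservation).** *Assume (H). If $0\le v\le w$, then*

$$
0\le e(v)\le e(w),\qquad0\le p(v)\le p(w),\qquad0\le P(v)\le P(w).
$$

*Proof.* The claim for $e$ follows from (16). In particular, $V_{y(v)}\subset V_{y(w)}$. Since $0\le\rho\le2$, (11) and (H) give the following implication for every $z\in L^2(\omega)$:

$$
h\ge0\ \text{ and }\ d\le\Gamma_zh\quad\Longrightarrow\quad\Gamma_z(\sigma h-\rho d)\ge\sigma\Gamma_zh-2\Gamma_z^2h\ge0. \tag{18}
$$

We use it twice with $z=w$. First, take $h=w-v$ and $d=e(w)-e(v)$, which is allowed by (16). This gives

$$
p(w)=\Gamma_wr(w)\ge\Gamma_wr(v).
$$

Second, take $h=v$ and $d=e(v)$, noting that $e(v)\le\Gamma_vv\le\Gamma_wv$. Together with $q\ge0$, this gives $\Gamma_wr(v)\ge0$. Statement 2 of Lemma 3.1 now applies to $r(v)$ and yields

$$
\Gamma_wr(v)\ge\Gamma_vr(v)=p(v).
$$

The second application with $w=v$ shows that $p(v)\ge0$. The claim for $P$ follows. □

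It remains to confine the problem to an order interval. Put

$$
M_0:=\frac{\sqrt{2|\Omega|}}{2\pi\xi\alpha}\|q\|,
$$

so that $\Gamma_wq\le\alpha M_0/2$ by (12).

**Proposition 3.5 (Reduction to an Order Interval).** *Assume (H) and let $M\ge M_0$. Then $\Phi$ and $P$ satisfy (4) on $W$, and every minimizer of $F$ over $L^2(\omega)$ lies in $W$.*

*Proof.* For $w\ge0$, we have $0\le e(w)\le\Gamma_ww$. Since $2\sigma\Gamma_w1\le\sigma T\le\alpha/2$, it follows that

$$
P(w)\le2\sigma\Gamma_ww+\Gamma_wq\le\alpha M+2\sigma\Gamma_w(w-M)^+. \tag{19}
$$

Together with Theorem 3.4 and (17), this proves (4).

Next, let $w$ be arbitrary, $h:=w^-$ and $w_t:=w^+-th$. By (16),

$$
-t\Gamma_0h\le e(w_t)\le\Gamma_{w_t}w^+.
$$

The upper bound and (18) give $p(w_t)\ge-t\sigma\Gamma_{w_t}h$. Hence $(P(w_t),h)\ge-2t\sigma(T/\pi)\|h\|^2$ by (12). From (17) and $\sigma T/\pi\le\alpha/4$, we obtain

$$
F(w)-F(w^+)=\frac\alpha2\|h\|^2+\int_0^1(P(w_t),h)\,dt\ge\frac\alpha4\|h\|^2.
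$$

So minimizers are nonnegative.

Finally, let $w\ge0$, $h:=(w-M)^+$ and $w_t:=w\wedge M+th$. Then $(w_t-M)^+=th$, and (19) gives $(P(w_t),h)\le\alpha(M,h)+2t\sigma(T/\pi)\|h\|^2$. Therefore

$$
F(w)-F(w\wedge M)=\alpha(M,h)+\frac\alpha2\|h\|^2-\int_0^1(P(w_t),h)\,dt\ge\frac\alpha4\|h\|^2.\qquad\square
$$

### 3.3 Calculating Global Solutions

**Theorem 3.6 (Certified Global Optimality).** *Let $n=2$ and assume (H). Run Algorithm 1 with $M=M_0$ and with $\Phi,P$ from (14)–(15). Put $\hat u:=u(\hat w)$ and $\underline{\mathcal J}:=\mathcal J(0)+\underline\ell$. Then $\underline{\mathcal J}\le\mathcal J^*\le\mathcal J(\hat u)$ and*

$$
\mathcal J(\hat u)-\underline{\mathcal J}\le\frac4m\cdot\frac{|\omega||\Omega|}{\pi^2\xi^2\alpha}\,\mathcal J(0)\le\frac4m\,\mathcal J^*. \tag{20}
$$

*After $S(0)$ has been computed, the algorithm solves $m^3(m+1)$ variational inequalities and as many linear equations. As $m\to\infty$, the $L^2$-distance from $\hat u$ to the set of global solutions of (10) tends to zero.*

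*Proof.* By Proposition 3.5, $\mathcal J^*=\mathcal J(0)+\min_WF$, and Theorem 2.3 applies. Since $\|q\|^2=2\mathcal J(0)$,

$$
R=\frac{|\omega||\Omega|}{\pi^2\xi^2\alpha}\,\mathcal J(0)\le\frac{j_0^4}{4\pi^2}\,\mathcal J(0)\le0.85\,\mathcal J(0).
$$

For any control $u$, the difference $e:=S(u)-\bar y$ satisfies $a(e,e)\le(u,e)$. By (13), $\|e\|\le\sigma\|u\|/(2\pi)$, and so $\|q\|\le\|S(u)-y_d\|+\sigma\|u\|/(2\pi)$. The Cauchy–Schwarz inequality now gives

$$
\mathcal J(0)\le\Big(1+\frac1{4\pi^2}\Big)\mathcal J^*. \tag{21}
$$

Hence $R\le\mathcal J^*$, which proves (20). The last claim holds because the outputs form a minimizing sequence. □

**Remark 3.7 (Penalized problems).** Theorem 3.6 also holds, with the same constants, for the state equation

$$
a(y,v)+(\beta(y),v)=\langle f+u,v\rangle\qquad\forall v\in H_0^1(\Omega),
$$

where $\beta\in C^1(\mathbb R)$ is concave and nondecreasing with bounded derivative, and (H) refers to this equation. Let $G_y$ be the Green operator on $H_0^1(\Omega)$ with potential $c+\beta'(y)$. Proposition 3.3 applies to it. Lemma 3.2 follows from $\beta(y')-\beta(y)\le\beta'(y)(y'-y)$. If $y\le y'$ and $G_{y'}g\ge0$, then

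$$
G_{y'}g-G_yg=G_y\big((\beta'(y)-\beta'(y'))G_{y'}g\big)\ge0,
$$

which replaces statement 2 of Lemma 3.1. The remaining proofs are unchanged. Thus the number of solves does not depend on the penalty parameter.

**Corollary 3.8 (Structure of the Solution Set).** *Let $n=2$ and assume (H). Then (10) has a least and a greatest optimal state. With target $y_d+t$, the optimal control is unique for all but countably many $t\ge0$.*

*Proof.* The set of minimizers of $F$ is compact and, by Lemma 2.1, closed under $\vee$ and $\wedge$. An element maximizing $\int_\omega w\,dx$ is therefore the greatest one, and a least one exists likewise. The first claim follows because $w\mapsto y(w)$ preserves order.

The optimal value for the target $y_d+t$, minus $\frac12\|y_d+t\|^2$, is a finite concave function of $t$. Every optimal state $y$ provides the supergradient $-\int_\Omega y\,dx$. Outside a countable set of $t$, the least and greatest optimal states thus have the same integral and coincide. Finally, the controls that produce a given state form a convex set, on which $\|u\|^2$ has at most one minimizer. □

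The adjoint state in (15) can depend discontinuously on $w$. The next result shows that its exact evaluation is not essential.

**Corollary 3.9 (Polynomial Running Time).** *Consider (1) with $\Omega=(0,1)^2$ and assume (H). Let $\alpha$ be rational, and let $f,y_d,\chi$ take constant rational values on the cells of a uniform grid. Then a control with $\mathcal J\le\mathcal J^*+\varepsilon$ can be computed in time polynomial in the input length, $1/\varepsilon$, $\alpha$, $\|f\|_{L^\infty}$ and $\|y_d\|_{L^\infty}$.*

*Proof.* Choose a polynomially bounded integer $M\ge M_0$ and refine the grid by a factor $N$. Let $W_N\subset W$ consist of the cellwise constant functions with values in $\{0,M/N,\dots,M\}$. Averaging $w\in W$ over cells and rounding down does not increase $\|w\|$, and it changes $w$ by $O(M/N)$ in $H^{-1}(\Omega)$. By (14), $\Phi$ is Lipschitz on $W$ in this norm, with a polynomially bounded constant. Thus $\min_{W_N}F\le\min_WF+\varepsilon/4$ for a polynomially bounded $N$.

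Run Algorithm 1 with $t$ restricted to these levels. In line 3, use a chain in $W_N$ through the $w_k^i$ whose consecutive elements differ by one level on one cell. In (6), replace $P(v_j)$ by a rational number in $[0,L]$ within $\delta$ of

$$
\frac{\Phi(v_j)-\Phi(v_{j-1})}{\int_\omega v_j-v_{j-1}\,dx}\in[0,L].
$$

For $w\in W_N$, the difference $w\wedge v_j-w\wedge v_{j-1}$ is either $0$ or $v_j-v_{j-1}$. Hence (5) gives $\ell_k[w]\le F(w)+\delta M$. By telescoping, $\ell_k[v_j]\ge F(v_j)-\delta M$. The proof of Theorem 2.3 then yields

$$
\min_{k,i}F(w_k^i)\le\min_{W_N}F+\frac{3R}m+2\delta M.
$$

Polynomially bounded $m$ and $1/\delta$ make the last two terms sum to less than $\varepsilon/4$.

We therefore need polynomially many values of $\Phi$, and one control $u(w)$, each to inverse polynomial accuracy. Linear finite elements of mesh size $\eta$ approximate $\bar y$ and $y(w)$ with $H^1$-error $O(\eta)$ and a polynomially bounded constant [12]. The discrete problems are convex quadratic programs, which are solvable in polynomial time [17]. □

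### 3.4 The Steepest Descent Subproblem

When the objective is linear in the state, inequality (11) is not needed.

**Theorem 3.10 (Objectives Linear in the State).** *Let $n\le3$, $\alpha>0$ and $0\le q\in L^2(\Omega)$. Choose $M>0$ with $G(H_0^1(\Omega))q\le\alpha M$. Then Algorithm 1 solves*

$$
\min\ \tfrac\alpha2\|u\|^2-(q,S(u))\ \text{ over } u\in L^2(\omega)
$$

*with a certified gap of at most $4\alpha M^2|\omega|/m$, using $m^3(m+1)$ state and adjoint solves after $S(0)$ has been computed.*

*Proof.* Such an $M$ exists by the elliptic $L^\infty$ estimate for $n\le3$. Set $\Phi(u):=(q,S(u)-S(0))$ and $P(u):=\chi G_{S(u)}q$. By Lemmas 3.1 and 3.2, $P$ preserves order, $0\le P\le\alpha M$, and

$$
\Phi(v)\ge\Phi(u)+(P(u),v-u)\qquad\forall u,v\in L^2(\omega).
$$

This proves (4). It also gives $F(P(u)/\alpha)\le F(u)$, and $P(u)/\alpha\in W$. So the minimization can be restricted to $W$, and Theorem 2.3 applies. □

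Now let $K=\{y\ge0\}$ and $y=S(u)$. With the $L^2$ metric, the regularized auxiliary problem of [15] is

$$
\min\ \tfrac12\|h\|^2+\alpha(u,h)+(y-y_d,S'(u;h))\ \text{ over } h\in L^2(\omega). \tag{22}
$$

**Corollary 3.11 (Steepest Descent without Strict Complementarity).** *Let $n\le3$, $\alpha>0$ and $y\le y_d$. Choose $M>0$ with $G(H_0^1(\Omega))(y_d-y)\le M$. Then (22) can be solved with a certified gap of at most $4M^2|\omega|/m$ from $O(m^4)$ variational inequalities and linear equations.*

*Proof.* Let $\lambda:=a(y,\cdot)-f-u$. By [18], $S'(u;h)$ solves (9) with right-hand side $h$ on the critical cone

$$
\mathcal K:=\{d\in H_0^1(\Omega)\mid d\ge0\text{ quasi-everywhere on }\{y=0\},\ \langle\lambda,d\rangle=0\}.
$$

The functional $\lambda$ is a nonnegative measure that is concentrated on $\{y=0\}$ and vanishes on sets of capacity zero. The last condition can therefore be written as $\langle\lambda,|d|\rangle=0$. This shows that $\mathcal K$ is a unilateral subset of the ideal $\{v\mid\langle\lambda,|v|\rangle=0\}$.

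Substitute $w=h+\alpha u$. Up to a constant, (22) becomes the problem of Theorem 3.10 with $(K,f,\alpha,q)$ replaced by $(\mathcal K,-\alpha u,1,y_d-y)$. □

If instead $y\ge y_d$, then (22) is convex by Lemma 3.2. The subproblem is thus convex or submodular whenever $y-y_d$ has one sign, whatever the biactive set.

## 4 An Example

The following example shows that (H) does not lead to a convex problem in disguise.

**Example 4.1.** In (1), let $\omega=\Omega$, $f=-1$, $y_d=b$ for a constant $b>0$, and $\alpha\ge0.12|\Omega|^2$. Then $S(0)=0$, so (H) holds. For $y=S(u)$, complementarity gives

$$
\|\nabla y\|^2+\|y\|_{L^1}=(u,y)\le\|u\|\|y\|.
$$

Nash's inequality $\|y\|^2\le C\|y\|_{L^1}\|\nabla y\|$ then yields $\|y\|\le C^2\|u\|^3$, and hence $\|y\|_{L^1}\le C^2\|u\|^4$. It follows that

$$
\mathcal J(u)-\mathcal J(0)\ge\tfrac\alpha2\|u\|^2-bC^2\|u\|^4.
$$

So $u=0$ is a strict local minimizer for every $b$. The descent method of [15], started there, does not move.

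On the other hand, fix $u_1$ with $y_1:=S(u_1)\ne0$. Then

$$
\mathcal J(u_1)-\mathcal J(0)=\tfrac12\|y_1\|^2+\tfrac\alpha2\|u_1\|^2-b\|y_1\|_{L^1}
$$

is negative for large $b$. In that case $u=0$ is not global, and no homeomorphic change of variables makes $\mathcal J$ convex.

If $\Omega$ is a union of $N$ disjoint congruent discs, the problem separates. For large $b$, it then has at least $2^N$ local minimizers. The number of solves in Theorem 3.6 is the same for all $N$ and $b$.

### 4.1 Conclusions and Outlook

Under (H), the planar obstacle control problem can be solved to certified global optimality. The number of state and adjoint solves depends only on the relative accuracy, and the solves within one iteration are independent of each other. We have not tested the method numerically, and we do not claim that the exponent $4$ is optimal.

The hypotheses are real restrictions. The lower bound on $\alpha$ describes expensive controls: by (21), the optimal control lowers $\mathcal J(0)$ by less than $2.5\%$. The first bound in (20), which has the order $\alpha^{-1}$ of the possible gain, is therefore the more informative one. Theorem 3.10 and Corollary 3.11 have no restriction on $\alpha$. For the tracking problem, our proof does not cover small $\alpha$, targets that cross $S(0)$, control constraints, or three dimensions, where no bound of the form (11) holds uniformly over all inactive sets [8].

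## A Appendix

We prove (11). The test functions are modeled on those in the theory of optimal Hardy weights [10]. For the Laplacian on simply connected domains, the best constant in terms of the area is $|\Omega|/(2\pi)$ in our normalization [13]. Our constant exceeds it by less than $9\%$.

**Lemma A.1 (An Explicit Cranston–McConnell Inequality).** *Let $n=2$, and let $G$ be the Green operator of a form (8) on an ideal $V$. For nonnegative $g,h\in L^2(\Omega)$,*

$$
(Gg,Gh)\le T\,(g,Gh).
$$

Since $G$ is self-adjoint and $g\ge0$ is arbitrary, this implies (11).

*Proof.* Put $y:=Gg\ge0$ and $z:=Gh\ge0$, so that $a(y,z)=(g,z)=(h,y)$. For $\eta\in C_c^\infty(-\pi,\pi)$, define

$$
I:=\int_{\mathbb R}\eta'^2+\frac{\eta^2}4,\qquad H_1(s):=\int_s^\infty\Big(\frac\eta2-\eta'\Big)^2,\qquad H_2(s):=\int_{-\infty}^s\Big(\frac\eta2+\eta'\Big)^2.
$$

Then $0\le H_1,H_2\le I$. Moreover, $H_1'+H_2'=2\eta\eta'$, and hence $H_1+H_2=I+\eta^2$. With $\theta:=\log(z/y)$, set

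$$
\varphi:=\sqrt{yz}\,\eta(\theta),\qquad\varphi_1:=zH_1(\theta),\qquad\varphi_2:=yH_2(\theta).
$$

As functions of $(y,z)$, these expressions are positively homogeneous of degree one, smooth in the open quadrant, and linear near each coordinate axis. They therefore extend to Lipschitz functions on the closed quadrant that vanish at the origin. So $\varphi,\varphi_1,\varphi_2$ lie in $H_0^1(\Omega)$. They are bounded by a multiple of $y+z$ and thus belong to $V$.

On $\{yz>0\}$, write $X:=\nabla y/y$ and $Y:=\nabla z/z$. The chain rule gives

$$
\begin{aligned}
\nabla\varphi&=\sqrt{yz}\,\big[(\tfrac\eta2-\eta')X+(\tfrac\eta2+\eta')Y\big],\\
\nabla\varphi_1&=z\,[H_1Y+H_1'(Y-X)],\\
\nabla\varphi_2&=y\,[H_2X+H_2'(Y-X)].
\end{aligned}
$$

Since $H_1+H_2+H_1'-H_2'=I+2(\frac\eta2-\eta')(\frac\eta2+\eta')$, comparing coefficients yields

$$
\mathsf A\nabla y\cdot\nabla\varphi_1+\mathsf A\nabla z\cdot\nabla\varphi_2=\mathsf A\nabla\varphi\cdot\nabla\varphi+I\,\mathsf A\nabla y\cdot\nabla z.
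$$

On $\{y=0\}$, the functions $y,\varphi,\varphi_2$ and their gradients vanish almost everywhere, so both sides are zero. The same argument applies on $\{z=0\}$. We also have $y\varphi_1+z\varphi_2=\varphi^2+Iyz$. Integration gives

$$
a(\varphi,\varphi)+I\,a(y,z)=a(y,\varphi_1)+a(z,\varphi_2)=(g,\varphi_1)+(h,\varphi_2)\le2I\,a(y,z).
$$

Hence $\xi\|\nabla\varphi\|^2\le I\,a(y,z)$. The Faber–Krahn inequality in the form $\pi j_0^2\|\varphi\|^2\le|\{\varphi\ne0\}|\,\|\nabla\varphi\|^2$ now shows that

$$
\xi\pi j_0^2\int_{\{yz>0\}}yz\,\eta(\theta)^2\,dx\le I\,a(y,z)\,\big|\{yz>0,\ |\theta|<\pi\}\big|.
$$

Replace $(g,h)$ by $(\mathrm e^{s/2}g,\mathrm e^{-s/2}h)$. This changes $\theta$ into $\theta-s$ and leaves $yz$ and $a(y,z)$ unchanged. Integrating over $s\in\mathbb R$, we obtain

$$
\xi\pi j_0^2\,(y,z)\int_{\mathbb R}\eta^2\le2\pi|\Omega|\,I\,a(y,z).
$$

Finally, let $\eta$ tend to $\cos(\cdot/2)$ in $H_0^1(-\pi,\pi)$. Then $I/\int\eta^2\to1/2$, and we conclude that $(y,z)\le T\,a(y,z)$. □
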